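# Optimal Conservative Averaging on Changing Networks of Bounded Degree via Primal-Dual Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study average consensus on a network with at most $m$ nodes and degrees at most $\Delta$, which stays connected while an adversary inserts or deletes at most $qm$ links in any $m$ consecutive steps. We show that a forward-backward-forward scheme with one multiplier per link, tuned to $m$, $q$ and $\Delta$, reaches relative accuracy $\varepsilon$ in $O(\min\{m^2,\ m+m^{3/2}\sqrt{\Delta q}\}\log(1/\varepsilon))$ steps. The scheme is linear and anonymous. It is also conservative: the estimates change only by transfers along existing links. For fixed $\Delta\ge3$, a fixed number of message exchanges per step and $q$ between a constant multiple of $1/m$ and $m$, the bound is optimal up to a constant factor among all conservative protocols. These may be nonlinear or randomized and may use identifiers, unlimited memory and unlimited messages. In particular, replacing one link per step raises the time for conservative averaging from order $m$ to order $m^{3/2}$. When changes may come in bursts, the same lower bound holds for anonymous protocols with differentiable updates and arbitrary memory. As an application we obtain a weakly convergent splitting method for sums of maximally monotone operators on such networks.

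*2020 Mathematics Subject Classification*: 47H05, 68W15, 90C25, 93A14.

*Key words and phrases*: Average consensus, Forward-backward-forward algorithm, Lower bounds, Monotone inclusion, Time-varying networks.

## 1. Introduction and Problem Formulation

Boţ, Csetnek and Nagy [2] solved systems of coupled monotone inclusions by applying the forward-backward-forward method of Tseng [17] in a product space, following [3]. One of their applications was average consensus on a fixed network. There each link carries a multiplier, and the number of communication steps was measured experimentally. The present work starts from a feature of this method: the norm in which its iterates approach the solutions does not depend on the coupling operator. This suggests that the method may remain stable, and even fast, when the network changes.

In terms of the number $m$ of nodes, two extreme cases of averaging are well understood. On connected networks that change arbitrarily, $O(m^2\log(1/\varepsilon))$ steps suffice [10]. On a fixed network, momentum reduces this to $O(m\log(1/\varepsilon))$ [11]. Olshevsky and Tsitsiklis [12] proved a quadratic lower bound for smooth protocols without memory. They asked whether smoothness can be dropped and how much memory can help.

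Between these extremes less is known. Acceleration by remembering the flow on each link goes back to [9], but optimally tuned momentum can become unstable when packets are lost [14]. Acceleration survives if the graph changes in only a small fraction of the steps [13]. Obstructions in terms of the spectral gap are given in [6, 16] and, for slowly changing networks, in [8], which also accelerates a special class of such networks. A quadratic lower bound for load balancing on arbitrarily changing networks is proved in [5], under the restriction that each node trades with one neighbor per step.

Our aim is to determine how the averaging time depends on the rate at which the links change.

**Problem 1.1.** Let $m\ge2$ and $\Delta\ge2$ be integers and let $q\ge0$. Denote by $\mathcal N(m,q,\Delta)$ the class of sequences $G_t=(V,E_t)$, $t\ge0$, of connected undirected graphs with $2\le|V|\le m$, degrees at most $\Delta$ and

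$$\sum_{\tau=t+1}^{t+m}|E_\tau\,\triangle\,E_{\tau-1}|\le qm\qquad(\forall t\ge0).\tag{1.1}$$

Node $i$ holds an element $\theta_i$ of a real Hilbert space $\mathcal H$. In step $t$ it learns its links in $G_t$ and exchanges messages with its neighbors $h$ times, where $h$ is fixed. The problem is to compute estimates $a_n=(a_{n,i})_{i\in V}$ in as few steps $n$ as possible, such that

$$\|a_n-P\theta\|\le\varepsilon\|\theta-P\theta\|.\tag{1.2}$$

Here every component of $P\theta$ is the average of the $\theta_i$, and $0<\varepsilon\le1/4$.

Put

$$T=\min\big\{m^2,\ m+m^{3/2}\sqrt{\Delta q}\big\}.\tag{1.3}$$

We solve Problem 1.1 with $h=2$ in $O(T\log(1/\varepsilon))$ steps (Theorem 3.1). This contains the two extreme bounds above, and it is subquadratic whenever $\Delta q=o(m)$. The graph may change in every step, and no link has to be permanent.

For $(300h)^2/m\le q\le m$ we prove that $\Omega(h^{-2}m^{3/2}\sqrt q\,\log(1/\varepsilon))$ steps are necessary for two classes of protocols, both of which contain ours:

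- conservative protocols, on networks of degree at most three (Theorem 4.1);
- anonymous protocols with differentiable updates, on cycles (Theorem 4.2).

Thus, for fixed $\Delta\ge3$ and $h\ge2$, the optimal time in both classes is $\Theta(m^{3/2}\sqrt q\,\log(1/\varepsilon))$ in this range of $q$. The case $q=m$ addresses the questions of [12] for changing networks. Memory does not break the quadratic barrier in either class, and nonsmooth updates do not break it in the first. Some restriction on the protocol is needed, since with long messages the average can be computed in $O(m)$ steps by flooding with identifiers [7], or anonymously by combinatorial means [4]. We do not claim that the dependence on $\Delta$ in (1.3) is optimal.

Section 2 fixes the notation and defines the two classes. Section 3 presents the algorithm and its analysis, and Section 4 the lower bounds. Section 5 treats monotone inclusions and convex minimization.

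## 2. Notations and Preliminaries

We refer to [1] for monotone operator theory. The resolvent of a maximally monotone operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. The space $\mathcal H^V$ carries the Hilbert sum norm. The operator $P$ is the orthogonal projection onto the constant families, and $P^\perp=\mathrm{Id}-P$. We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$.

Orient each pair of nodes arbitrarily, and let $\mathcal G$ be the Hilbert sum of copies of $\mathcal H$ indexed by these pairs. Let $d_{t,i}$ be the degree of $i$ in $G_t$. Define $L_t:\mathcal H^V\to\mathcal G$ on a pair $e=(i,j)$ by

$$(L_tx)_e=\sqrt{c_{t,e}}\,(x_i-x_j),\qquad c_{t,e}=\begin{cases}\dfrac1{2\max\{d_{t,i},d_{t,j}\}},&e\in E_t,\\[2mm]0,&e\notin E_t.\end{cases}$$

These are the lazy Metropolis weights, as in [11]. The weights at a node sum to at most $1/2$, so $\|L_t\|\le1$. Every node is adjacent to at most three nodes of a shortest path $\Gamma$ in $G_t$. The degrees along $\Gamma$ therefore sum to at most $3m$, and

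$$\frac1{c_{t,e}}\le2\Delta\quad(e\in E_t),\qquad\sum_{e\in\Gamma}\frac1{c_{t,e}}\le12m.\tag{2.1}$$

A protocol is *conservative* if $a_0=\theta$ and

$$a_{t+1,i}=a_{t,i}+\sum_{j:\{i,j\}\in E_t}f_{t,ij},\qquad f_{t,ij}=-f_{t,ji},\tag{2.2}$$

where $f_{t,ij}$ is computed from what $i$ and $j$ know at the end of step $t$. The transfers may have any size, and $a_t$ is subject to no constraint. The nodes may have identifiers, unlimited memory, unlimited messages and shared random bits. They may even know $\theta$ in advance. They learn about links other than their own only through messages. For randomized protocols we assume that the transfers are integrable, and we read the left side of (1.2) in expectation.

A deterministic protocol is *anonymous and differentiable* if it has the following form.

- Each node holds a state in a normed space. The initial state is a differentiable function of $\theta_i$, and the estimate is a differentiable function of the state.
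- Links are attached to numbered ports, which the adversary assigns when a link appears.
- In each exchange, the new state is a differentiable function of the old state and of the neighbors' states, listed by port.

All nodes use the same functions. These may depend on time and on $|V|,m,q,\Delta,\varepsilon$. The update may also depend on the ports in use, on which of them carry a new link, and on the neighbors' degrees. This class includes linear consensus iterations with any amount of momentum or memory, whether or not they satisfy (2.2).

## 3. The Primal-Dual Splitting Algorithm

Let $w\le m$ be a power of two and let $\Lambda=\{1,2,4,\dots,w/2\}$, with $\Lambda=\varnothing$ if $w=1$. Set

$$\omega_\ell=\tfrac14\sqrt{\ell/w}\quad(\ell\in\Lambda),\qquad\omega=\sum_{\ell\in\Lambda}\omega_\ell<1.$$

Each node has a main variable $x_i$ and auxiliary variables $s_i^\ell$, $\ell\in\Lambda$. Each link has a multiplier $y_e$. Let $\mathcal K$ be the space of all $z=(x,(s^\ell)_{\ell\in\Lambda},y)$ with $x,s^\ell\in\mathcal H^V$ and $y\in\mathcal G$, normed by

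$$\|z\|^2=\|x\|^2+\sum_{\ell\in\Lambda}\omega_\ell\|s^\ell\|^2+\|y\|^2.$$

With $G_t$ we associate the coupled system $0=B_tz$, where

$$B_tz=\Big(L_t^*y+\sum_{\ell\in\Lambda}\frac{\omega_\ell}{\ell}(x-s^\ell),\ \ \Big(\frac{s^\ell-x}{\ell}\Big)_{\ell\in\Lambda},\ \ \frac yw-L_tx\Big).\tag{3.1}$$

The operator $B_t$ is the sum of a skew operator of norm at most one and a self-adjoint operator with quadratic form

$$R(z)=\sum_{\ell\in\Lambda}\frac{\omega_\ell}{\ell}\|x-s^\ell\|^2+\frac1w\|y\|^2\le2\|z\|^2.$$

Hence $B_t$ is monotone and $3$-Lipschitz continuous. Both $B_t$ and $B_t^*$ vanish on the subspace $\mathcal C=\{(x,(x)_{\ell\in\Lambda},0):x=Px\}$, which does not depend on $t$. Let $\Pi_t$ be the orthogonal projection that sets $y_e=0$ for all $e\notin E_t$.

**Algorithm 3.1.** Let $\gamma=1/6$ and $z_0=(\theta,(\theta)_{\ell\in\Lambda},0)$, and set

$$(\forall t\ge0)\quad\left\lfloor\begin{array}{l}\tilde z_t=z_t-\gamma B_tz_t\\ \hat z_t=z_t-\gamma B_t\tilde z_t\\ z_{t+1}=\Pi_{t+1}\hat z_t.\end{array}\right.$$

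The estimates are $a_t=(1+\omega)^{-1}\big(x_t+\sum_{\ell\in\Lambda}\omega_\ell s_t^\ell\big)$.

The first two lines are one forward-backward-forward iteration for $B_t$, with trivial backward step. The third discards the multipliers of deleted links, and new links start with multiplier zero.

Both endpoints of a link keep a copy of its multiplier, each with its own outward orientation. A step then needs two exchanges: node $i$ sends $(d_{t,i},x_{t,i})$, and afterwards $\tilde x_{t,i}$. It stores $O(\Delta+\log m)$ vectors. The protocol is linear and anonymous. It is conservative because

$$a_{t+1}-a_t=-\frac{\gamma}{1+\omega}L_t^*\tilde y_t.$$

**Theorem 3.1.** *There are absolute constants $c,c'\in\,]0,1]$ such that the following statements hold for every network in $\mathcal N(m,q,\Delta)$ and every $\theta\in\mathcal H^V$.*

(i) *Let $\Theta=m/w+\Delta q(w-1)$. For all integers $k\ge0$ and $n\ge3mk$,*

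$$\|a_n-P\theta\|^2\le(1+c/\Theta)^{-k}\|\theta-P\theta\|^2.$$

(ii) *Let $w$ be the largest power of two not exceeding $\max\{1,\min\{m,\sqrt{m/(\Delta q)}\}\}$, where $m/0=+\infty$. Then, for all $n\ge0$,*

$$\|a_n-P\theta\|\le2e^{-c'n/T}\|\theta-P\theta\|.$$

The idea is that a multiplier adds up the differences across its link. If $\|z_t\|$ decreases slowly, then long time averages of $x$ must nearly agree across links that persist. Near a change only shorter averages are available. The variables $s^\ell$ control the error made in passing from one length of averaging to another.

*Proof.* By linearity we may assume that $P\theta=0$. Then $z_t\perp\mathcal C$ for all $t$. By the Cauchy-Schwarz inequality, $(1+\omega)\|a_t\|^2\le\|z_t\|^2$, with equality at $t=0$.

*Step 1: decrease of the norm.* We have

$$\|\hat z_t\|^2-\|z_t\|^2=-2\gamma R(\tilde z_t)+\|\hat z_t-\tilde z_t\|^2-\|z_t-\tilde z_t\|^2$$

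and $\|\hat z_t-\tilde z_t\|\le\frac12\|z_t-\tilde z_t\|$. Since $\Pi_{t+1}$ is an orthogonal projection,

$$D_t:=\|z_t\|^2-\|z_{t+1}\|^2\ge\tfrac13R(\tilde z_t)+\tfrac34\|z_t-\tilde z_t\|^2.\tag{3.2}$$

In particular,

$$\|y_t\|+\|\tilde y_t\|\lesssim\sqrt{wD_t},\qquad\|\hat y_t-y_t\|\lesssim\sqrt{D_t},\qquad\|\tilde x_t-\tilde s_t^\ell\|+\|\tilde s_t^\ell-s_t^\ell\|\lesssim\sqrt{\ell D_t/\omega_\ell}.\tag{3.3}$$

*Step 2: time averages.* Fix $t$. For $\ell\in\Lambda\cup\{w\}$ put

$$u^\ell=\frac1\ell\sum_{\tau=t}^{t+\ell-1}\tilde x_\tau,\qquad\delta_\ell(t)=\Big(D_t+D_{t+\ell}+\frac1\ell\sum_{\tau=t}^{t+2\ell-1}D_\tau\Big)^{1/2}.$$

Let $S_1=E_t$. For $\ell\ge2$ let $S_\ell$ be the set of links that belong to each of $G_t,\dots,G_{t+\ell}$, with the same weight. The algorithm gives

$$\hat y_\tau-y_\tau=\gamma L_\tau\tilde x_\tau-\frac\gamma w\tilde y_\tau.$$

For $\ell\ge2$ these identities telescope on $S_\ell$, where we obtain

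$$\gamma\ell L_tu^\ell=y_{t+\ell}-y_t+\frac\gamma w\sum_{\tau=t}^{t+\ell-1}\tilde y_\tau.$$

For $\ell=1$ we use the single identity with $\tau=t$. In both cases (3.3) and $\ell\le w$ yield

$$\Big(\sum_{e\in S_\ell}\|(L_tu^\ell)_e\|^2\Big)^{1/2}\lesssim\frac{\sqrt w}{\ell}\,\delta_\ell(t).\tag{3.4}$$

Now let $\ell\in\Lambda$. From $s_{\tau+1}^\ell-s_\tau^\ell=\frac\gamma\ell(\tilde x_\tau-\tilde s_\tau^\ell)$ and (3.3) we get

$$\|\tilde x_\tau-s_t^\ell\|\lesssim\sqrt{\ell/\omega_\ell}\,\big(\sqrt{D_\tau}+\delta_\ell(t)\big)\qquad(t\le\tau<t+2\ell).$$

Averaging over $\tau$ bounds the distances of $u^\ell$ and $u^{2\ell}$ from $s_t^\ell$. Therefore $g^\ell:=u^{2\ell}-u^\ell$ satisfies

$$\|g^\ell\|\lesssim\sqrt{\ell/\omega_\ell}\;\delta_\ell(t).\tag{3.5}$$

*Step 3: an estimate along a path.* Let $\Gamma$ be a shortest path between two nodes of $G_t$. For $\ell\in\Lambda$ let $Z_\ell$ be the set of links of $\Gamma$ outside $S_{2\ell}$, and put

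$$F_\ell(t)=\sum_{\tau=t+1}^{t+2\ell}|E_\tau\,\triangle\,E_{\tau-1}|.$$

A change affects only links incident to its two endpoints, hence at most four links of $\Gamma$. Thus $|Z_\ell|\le4F_\ell(t)$.

Let $\lambda_\ell=\lceil\ell(\ell/w)^{1/4}\rceil$. For a node $i$ of $\Gamma$ define

$$\chi_\ell(i)=\min\{1,\operatorname{dist}(i,Z_\ell)/\lambda_\ell\}\qquad(\ell\in\Lambda).$$

The distance is measured along $\Gamma$ to the nearest endpoint of a link in $Z_\ell$, and is infinite if $Z_\ell=\varnothing$. Set also $\chi_{1/2}=1$ and $\chi_w=0$. Since $Z_\ell$ and $\lambda_\ell$ are nondecreasing in $\ell$, the functions $\chi_\ell$ are nonincreasing in $\ell$. Define

$$v_i=\tilde x_{t,i}+\sum_{\ell\in\Lambda}\chi_\ell(i)g_i^\ell.\tag{3.6}$$

If $j$ follows $i$ on $\Gamma$, summation by parts in $\ell$ gives

$$v_j-v_i=\sum_{\ell\in\Lambda\cup\{w\}}\big(\chi_{\ell/2}(i)-\chi_\ell(i)\big)(u_j^\ell-u_i^\ell)+\sum_{\ell\in\Lambda}\big(\chi_\ell(j)-\chi_\ell(i)\big)g_j^\ell.\tag{3.7}$$

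We sum the norms of these terms over the links of $\Gamma$.

In the first sum, the coefficient with index $\ell$ lies in $[0,1]$. It vanishes unless $\{i,j\}\in S_\ell$, because otherwise $\chi_{\ell/2}(i)=\chi_\ell(i)=0$. For $\ell\in\Lambda$ it also vanishes unless $\chi_\ell(i)<1$, which holds for at most $2\lambda_\ell|Z_\ell|$ nodes. By Cauchy-Schwarz, (2.1) and (3.4), the contribution of index $\ell$ is

$$\lesssim\sqrt{m/w}\;\delta_w(t)\quad\text{if }\ell=w,\qquad\lesssim\sqrt{\Delta\lambda_\ell F_\ell(t)}\;\frac{\sqrt w}{\ell}\,\delta_\ell(t)\quad\text{if }\ell\in\Lambda.$$

In the second sum, the coefficient has modulus at most $1/\lambda_\ell$ and is nonzero on at most $2\lambda_\ell|Z_\ell|$ links. By (3.5), the contribution of index $\ell$ is

$$\lesssim\sqrt{F_\ell(t)/\lambda_\ell}\;\sqrt{\ell/\omega_\ell}\;\delta_\ell(t).$$

Put $\beta_\ell=(\ell/w)^{1/8}+\ell^{-1/2}$. The choice of $\lambda_\ell$ and $\omega_\ell$ gives

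$$\sqrt{\frac{\lambda_\ell}{\ell}}\le\beta_\ell,\qquad\frac{\ell}{\sqrt{\lambda_\ell\omega_\ell w}}\le2\beta_\ell,\qquad\sqrt{\frac{\ell}{\omega_\ell}}\le2\beta_\ell\sqrt w,\qquad\sum_{\ell\in\Lambda}\beta_\ell\lesssim1.\tag{3.8}$$

Consequently, the values of $v$ at the two ends of $\Gamma$ differ in norm by $\lesssim\rho_t$, where

$$\rho_t=\sqrt{m/w}\;\delta_w(t)+\sum_{\ell\in\Lambda}\beta_\ell\sqrt{\Delta wF_\ell(t)/\ell}\;\delta_\ell(t).$$

This quantity does not depend on $\Gamma$.

*Step 4: contraction.* Let $\xi_i=\sum_{\ell\in\Lambda}\|g_i^\ell\|$. By (3.6) and Step 3,

$$\|\tilde x_{t,i}-\tilde x_{t,j}\|\lesssim\rho_t+\xi_i+\xi_j\qquad(\forall i,j\in V).$$

Choosing $j$ with $\xi_j$ minimal, we obtain

$$\|P^\perp\tilde x_t\|\lesssim\sqrt m\,\rho_t+\sum_{\ell\in\Lambda}\|g^\ell\|.$$

Since $z_t\perp\mathcal C$, its norm is at most its distance to $(P\tilde x_t,(P\tilde x_t)_{\ell\in\Lambda},0)$. Hence

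$$\|z_t\|\le\|z_t-\tilde z_t\|+\sqrt{wR(\tilde z_t)}+\sqrt2\,\|P^\perp\tilde x_t\|.$$

With (3.2), (3.5) and (3.8), this becomes

$$\|z_t\|\lesssim\sqrt m\,\rho_t+\sqrt w\Big(\sqrt{D_t}+\sum_{\ell\in\Lambda}\beta_\ell\delta_\ell(t)\Big).\tag{3.9}$$

Fix $t_0\ge0$, put $\mathcal D=\|z_{t_0}\|^2-\|z_{t_0+3m}\|^2$, and let $t$ range over $t_0,\dots,t_0+m-1$. As $w\le m$, we have

$$\sum_t\delta_\ell(t)^2\le4\mathcal D\quad(\ell\in\Lambda\cup\{w\}),\qquad\sum_tF_\ell(t)\le4\ell qm\quad(\ell\in\Lambda).$$

The second inequality holds because, by (1.1), at most $2qm$ changes are involved, and each is counted at most $2\ell$ times. Average (3.9) over $t$ and apply Cauchy-Schwarz for each $\ell$. Since $\|z_t\|$ is nonincreasing,

$$\|z_{t_0+3m}\|\lesssim\sqrt{\mathcal D}\,\Big(\sqrt{m/w}+\sqrt{\Delta qw}\sum_{\ell\in\Lambda}\beta_\ell+\sqrt{w/m}\Big)\lesssim\sqrt{\Theta\mathcal D}.$$

In the last inequality we used that $\Lambda$ is empty for $w=1$. Thus $\|z_{t_0+3m}\|^2\le(1+c/\Theta)^{-1}\|z_{t_0}\|^2$, and (i) follows.

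For (ii), if $\Delta q\ge m$, then $w=1$ and $m\Theta=m^2=T$. Otherwise $\Theta\le3(1+\sqrt{m\Delta q})$, so $m\Theta\le6T$. Since $\Theta\ge1$, the assertion follows from (i) with $k=\lfloor n/(3m)\rfloor$. ■

**Remark 3.1.** The nodes can do without knowing $q$ and $\Delta$, at the cost of a factor $1+\log_2m$. They cycle through all admissible values of $w$ and run each for $3m$ steps, restarting from the current estimates. By (i), no run increases the error, and the run with the right $w$ contracts it.

## 4. Optimality of the Algorithm

In this section $\mathcal H=\mathbb R$ and

$$(300h)^2/m\le q\le m.\tag{4.1}$$

We write

$$\varepsilon_n=\frac12\exp\Big(-\frac{10^5h^2\,n}{m^{3/2}\sqrt q}\Big).$$

### 4.1. Conservative protocols

As in [5], the adversary arranges the loads in nearly sorted order along a path. Sorting alone does not suffice here, because a large flow can pass through all links of a sorted path at once. The adversary therefore also reverses selected pieces of the path, so that the flow through them goes the wrong way.

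Let $N\ge12$ be even. Put $\sigma_k=\sin(\pi k/N)$ for $0\le k\le N$, put $\phi_k=\sigma_{k-1}-\sigma_k$ for $1\le k\le N$, and let $\nu=2-2\cos(\pi/N)\le\pi^2/N^2$. Then

$$\sum_k\phi_k=0,\qquad\phi_{k+1}-\phi_k=\nu\sigma_k\ge0.$$

For $u\in\mathbb R^N$ with increasing rearrangement $u_{(1)}\le\dots\le u_{(N)}$, define

$$\Phi(u)=\sum_{k=1}^N\phi_ku_{(k)}=\sum_{k=1}^{N-1}\sigma_k\big(u_{(k+1)}-u_{(k)}\big).$$

By the rearrangement inequality, $\Phi(u)$ is the largest inner product of $u$ with a permutation of $\phi$.

**Lemma 4.1.** *Sort the entries of $u$ increasingly and interchange the entries in positions $k,k+1$ for any set of odd $k$. For each odd $k$, transfer a nonnegative amount from position $k$ to position $k+1$. For each even $k<N$, transfer an arbitrary amount between these two positions. The resulting vector $u'$ satisfies $\Phi(u')\ge(1-2\nu)\Phi(u)$.*

*Proof.* Obtain $\psi$ from $\phi$ by replacing $\phi_k$ and $\phi_{k+1}$ with their mean, for every even $k<N$. Then $\psi$ is the mean of two permutations of $\phi$, so $\Phi(u')\ge\langle\psi|u'\rangle$. For odd $k$ we have

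$$\psi_{k+1}-\psi_k=\nu\big(\sigma_k+\tfrac12\sigma_{k-1}+\tfrac12\sigma_{k+1}\big)\in[0,2\nu\sigma_k].$$

Hence none of the transfers decreases the inner product with $\psi$.

Let $g_k=u_{(k+1)}-u_{(k)}$. The inner product of $\psi$ with the sorted vector is $\Phi(u)-\frac\nu2\sum_{k\text{ even}}\sigma_kg_k$. The interchanges decrease it by at most $2\nu\sum_{k\text{ odd}}\sigma_kg_k$. The total loss is at most $2\nu\Phi(u)$. ■

**Theorem 4.1.** *Assume (4.1). For every conservative protocol with $h$ exchanges per step and every $n\ge0$, there are an input $\theta\ne P\theta$ and a network in $\mathcal N(m,q,3)$ such that*

$$\mathbb E\|a_n-P\theta\|\ge\varepsilon_n\|\theta-P\theta\|.$$

*The network does not depend on the random bits of the protocol, and at most $\max\{2,q\}$ links change in any single step.*

*Proof.* Let $N$ be the largest even integer not exceeding $\sqrt{qm}/(24h)$, and let $r=\lfloor m/(24hN)\rfloor$. By (4.1),

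$$N\ge12,\qquad N\ge\frac{\sqrt{qm}}{48h},\qquad r\ge1,\qquad r\ge\frac m{48hN}.\tag{4.2}$$

*The schedule.* The network consists of $N$ *blocks*, each a permanent path on $24hr$ nodes. In each block mark six *gates* at mutual distances at least $2hr+2$, and assign two of them to each residue modulo three.

For every $j\ge-1$ we shall choose a *chain* of $N-1$ links which joins the blocks in a row. It uses the gates of residue $j$, each at most once. Number its links $k=0,\dots,N-2$. Link $k$ is inserted at step $jr+\lfloor kr/N\rfloor$ and is present for exactly $2r$ steps. Steps with negative index are disregarded.

Chain $j$ is complete during the steps $(j+1)r,\dots,(j+2)r-1$, so every $G_t$ is connected. It has disappeared before chain $j+3$ begins, so all degrees are at most three. By (4.2), the number of changes in $m$ consecutive steps is at most

$$2N\lceil m/r\rceil\le192hN^2\le qm.$$

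The number in one step is at most $2\lceil N/r\rceil\le2\lceil q/12\rceil\le\max\{2,q\}$.

*Crediting transfers in advance.* Let the *credit* of a chain link $e$ be the expected net amount that crosses it while it is present and before step $n$, divided by the block size.

During the life of $e$ there are at most $2hr$ exchanges. The nodes within distance $2hr$ of its endpoints include no other gate, so their lists of neighbors do not depend on the other chain links. The transfers across $e$ are functions of these lists, of the random bits and of what these nodes knew when $e$ appeared. Hence the credit is determined by $e$, its scheduled lifetime and the graphs of the earlier steps. It does not depend on links inserted at the same step or later.

*Choice of the chains.* Give every node of block $k$ the input $\phi_k$, so that $P\theta=0$. We choose the links in the order of the schedule. We keep a vector $u\in\mathbb R^N$, indexed by the blocks and initially equal to $\phi$. The credit of each link is applied to $u$ as a transfer between its two blocks.

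At the start of a chain, rank the blocks by their entries in $u$. As the first $N/2$ links, join the blocks of ranks $1$ and $2$, then $3$ and $4$, and so on, using one gate in each block. The credits of these links are now determined. For each odd $k$, assign the positions $k,k+1$ to the blocks of ranks $k,k+1$ so that the credit from position $k$ to position $k+1$ is nonnegative. As the remaining links, join the positions $k,k+1$ for even $k<N$, using the other gates.

By Lemma 4.1, each chain multiplies $\Phi(u)$ by at least $1-2\nu\ge e^{-40/N^2}$. At most $n/r+2$ chains have nonzero credits. When all credits have been applied, $u$ is the vector of block means of $\mathbb Ea_n$, by (2.2). Since $\Phi(\phi)=\|\phi\|^2$ and $\Phi(u)\le\|\phi\|\|u\|$, Jensen's inequality gives

$$\frac{\mathbb E\|a_n\|}{\|\theta\|}\ge\frac{\|u\|}{\|\phi\|}\ge\exp\Big(-\frac{40}{N^2}\Big(\frac nr+2\Big)\Big)\ge\frac12\exp\Big(-\frac{40n}{rN^2}\Big).$$

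Finally, $rN^2\ge m^{3/2}\sqrt q/(48h)^2$ by (4.2). ■

### 4.2. Anonymous differentiable protocols

Momentum kept at the nodes need not satisfy (2.2), since it can continue a transfer across a link that has disappeared. The next result covers such methods.

**Theorem 4.2.** *Assume (4.1). Suppose that an anonymous and differentiable protocol with $h$ exchanges per step satisfies (1.2) after $n$ steps, for all inputs and all sequences of cycles in $\mathcal N(m,q,2)$. Then $\varepsilon\ge\varepsilon_n$.*

*Proof.* By Bertrand's postulate, choose a prime $N$ between $\sqrt{qm}/(10h)$ and $\sqrt{qm}/(5h)$. Then $N\ge30$. Put $r=\lfloor m/(hN)\rfloor\ge5$ and $b=hr$, and let $V=\mathbb Z_N\times\{1,\dots,b\}$.

For $g\in\mathbb Z_N\setminus\{0\}$, define a cycle $C_g$ as follows. The successor of $(p,k)$ is $(p,k+1)$ for $k<b$, and the successor of $(p,b)$ is $(p+g,1)$. Port 1 leads to the predecessor and port 2 to the successor.

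Divide the $n$ steps into $K=\lceil n/r\rceil$ periods of $r$ steps, the last possibly shorter. In period $j$ use $C_{g_j}$, where

$$g_j\in\Big\{\pm1,\pm\frac{N-1}2\Big\}\ \text{ for odd }j,\qquad g_j\in\Big\{\pm2,\pm\frac{N-3}2\Big\}\ \text{ for even }j.\tag{4.3}$$

Afterwards keep the graph fixed. At most $2N\lceil m/r\rceil\le8hN^2\le qm$ links change in $m$ consecutive steps, so all these sequences are admissible.

The two sets in (4.3) are disjoint. Hence the ports that carry a new link are the same for every choice of the $g_j$. It follows that, at input zero, the state of $(p,k)$ at any time depends neither on $p$ nor on the $g_j$. The same is then true of the derivatives of its updates.

Differentiate the protocol at zero and extend the derivative complex linearly. In the direction $\xi_{(p,k)}=e^{2\pi\mathrm ip/N}$, the perturbation of the state of $(p,k)$ has the form $e^{2\pi\mathrm ip/N}\eta_k$. The vectors $\eta_1,\dots,\eta_b$ obey a linear nearest-neighbor recursion. In period $j$ its boundary conditions are

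$$\eta_{b+1}=e^{\mathrm i\alpha_j}\eta_1,\qquad\eta_0=e^{-\mathrm i\alpha_j}\eta_b,\qquad\alpha_j=2\pi g_j/N.$$

This recursion makes sense for all real $\alpha_j$. Let $Q(\alpha_1,\dots,\alpha_K)\in\mathbb C^b$ be the resulting perturbation of the estimates. It has three properties.

(a) $Q$ is a trigonometric polynomial of degree at most one in each $\alpha_j$. Indeed, a period has at most $b$ exchanges, and a walk of length at most $b$ on $\mathbb Z$ that starts in $[1,b]$ ends in $[1-b,2b]$.

(b) $\|Q(\alpha_1,\dots,\alpha_K)\|\le\varepsilon\sqrt b$ for the angles allowed by (4.3). This follows by differentiating (1.2) at zero, because $P\xi=0$.

(c) $Q(0,\dots,0)=(1,\dots,1)$. With zero angles the recursion describes a constant perturbation, and (1.2) forces $a_n=\theta$ for constant inputs.

Let $f$ be a vector-valued trigonometric polynomial of degree at most one, and let $f^{\mathrm e}$ be its even part. In each period the allowed angles are $\pm\alpha$ and $\pm\alpha'$, with $0<\alpha\le4\pi/N$ and $\pi-3\pi/N\le\alpha'<\pi$. Since $f^{\mathrm e}$ is affine in the cosine,

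$$f(0)=(1+\delta)f^{\mathrm e}(\alpha)-\delta f^{\mathrm e}(\alpha'),\qquad\delta=\frac{1-\cos\alpha}{\cos\alpha-\cos\alpha'}\le\frac{8\pi^2}{N^2}.$$

Thus $\|f(0)\|$ is at most $1+16\pi^2/N^2$ times the maximum of $\|f\|$ over the allowed angles. Applying this to $Q$, one variable at a time, yields

$$1\le\varepsilon\Big(1+\frac{16\pi^2}{N^2}\Big)^K\le2\varepsilon\exp\Big(\frac{158n}{rN^2}\Big).$$

The conclusion follows from $rN^2\ge m^{3/2}\sqrt q/(20h^2)$. ■

**Remark 4.1.** The networks in Theorem 4.2 change in bursts, as (1.1) permits. Those in Theorem 4.1 change at an even pace. For $q=2$, one link is inserted and one is deleted per step at most, and every conservative protocol with fixed $h$ needs $\Omega(m^{3/2}\log(1/\varepsilon))$ steps.

**Remark 4.2.** Let $h$ and $\Delta$ be fixed. For $q$ below the range (4.1) we have $T=O(m)$, and at fixed accuracy a static path already requires order $m$ steps. For $q>m$ we have $T=m^2$, and the lower bounds for $q=m$ apply.

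## 5. Applications to Monotone Inclusions and Convex Minimization

We now use Algorithm 3.1 inside Spingarn's method of partial inverses [15]. Averaging to a fixed accuracy is enough, provided that the unaveraged remainder is carried over to the next iteration. Error feedback of this kind was used for changing networks in [6].

**Problem 5.1.** Each node $i$ of a network in $\mathcal N(m,q,\Delta)$ holds a maximally monotone operator $A_i:\mathcal H\to2^{\mathcal H}$. Let $A$ be their product on $\mathcal H^V$. The problem is to

$$\text{find }\bar x,\bar v\in\mathcal H^V\text{ such that }\quad\bar x=P\bar x,\quad P\bar v=0,\quad\bar v\in A\bar x.\tag{5.1}$$

The common component of $\bar x$ is then a zero of $\sum_iA_i$.

Divide time into periods of $\lceil T\ln(30)/c'\rceil$ steps. Let $M_k$ be the map from inputs to estimates obtained by running Algorithm 3.1 during period $k$, with $w$ as in Theorem 3.1(ii). Then

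$$PM_k=P,\qquad\|M_ku-Pu\|\le\tfrac1{15}\|P^\perp u\|.\tag{5.2}$$

**Algorithm 5.1.** Let $p_0=u_0=v_0=0$ and set

$$(\forall k\ge0)\quad\left\lfloor\begin{array}{l}x_k=J_A(p_k+v_k)\\ u_{k+1}=M_k(u_k+x_k)\\ p_{k+1}=u_{k+1}-u_k\\ v_{k+1}=v_k+p_{k+1}-x_k.\end{array}\right.$$

An iteration uses one resolvent per node and $O(T)$ communication steps. Since $v_{k+1}-v_k=(M_k-\mathrm{Id})(u_k+x_k)$, the dual variables change only by transfers along links. In particular, $Pv_k=0$ for all $k$.

**Theorem 5.1.** *Suppose that Problem 5.1 has a solution.*

(i) *There is a solution $(\bar x,\bar v)$ such that $x_k\rightharpoonup\bar x$ and $v_k\rightharpoonup\bar v$.*

(ii) *Let $A_i=(\sigma\mu)^{-1/2}\nabla f_i$, where each $f_i$ is $\sigma$-strongly convex with $\mu$-Lipschitz continuous gradient, and let $\kappa=\mu/\sigma$. After $O(T\sqrt\kappa\,\log(1/\varepsilon))$ communication steps,*

$$\|(x_k,v_k)-(\bar x,\bar v)\|\le\varepsilon\|(\bar x,\bar v)\|.$$

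*Proof.* Fix a solution and put $\bar\zeta=\bar x+\bar v$. With $b_{-1}=0$, define

$$b_k=P^\perp u_k,\qquad e_k=2b_k-b_{k-1},\qquad\zeta_k=Pp_k+v_k-b_k,\qquad g_k=p_k+v_k-x_k\in Ax_k.$$

From the algorithm and $PM_k=P$ we obtain $x_k+g_k=\zeta_k+e_k$ and

$$\begin{aligned}Px_k&=P\zeta_{k+1},&P^\perp x_k&=P^\perp(\zeta_k-\zeta_{k+1}),\\ Pg_k&=P(\zeta_k-\zeta_{k+1}),\qquad&P^\perp g_k&=P^\perp\zeta_{k+1}+e_k.\end{aligned}\tag{5.3}$$

Therefore

$$0\le\eta_k:=\langle x_k-\bar x|g_k-\bar v\rangle=\langle\zeta_{k+1}-\bar\zeta|\zeta_k-\zeta_{k+1}\rangle+\langle P^\perp x_k|e_k\rangle.$$

Young's inequality now gives

$$\|\zeta_{k+1}-\bar\zeta\|^2\le\|\zeta_k-\bar\zeta\|^2-\tfrac12\|\zeta_{k+1}-\zeta_k\|^2-2\eta_k+16\|b_k\|^2+4\|b_{k-1}\|^2.$$

By (5.2) and (5.3), $25\|b_{k+1}\|^2\le\frac14\big(\|b_k\|^2+\|\zeta_{k+1}-\zeta_k\|^2\big)$. Hence

$$W_k=\|\zeta_k-\bar\zeta\|^2+25\|b_k\|^2+5\|b_{k-1}\|^2$$

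satisfies

$$W_k-W_{k+1}\ge\tfrac14\|\zeta_{k+1}-\zeta_k\|^2+2\eta_k+3\|b_k\|^2+\|b_{k-1}\|^2.\tag{5.4}$$

(i) By (5.4), $b_k\to0$ and $\zeta_{k+1}-\zeta_k\to0$, and $\|\zeta_k-\bar\zeta\|$ converges for every solution. Let $\zeta$ be the weak limit of a subsequence of $(\zeta_k)$. Along this subsequence, (5.3) gives $x_k\rightharpoonup P\zeta$, $g_k\rightharpoonup P^\perp\zeta$ and $\langle x_k|g_k\rangle\to0$. Passing to the limit in the monotonicity inequality and using maximality, we find $P^\perp\zeta\in A(P\zeta)$. So $(P\zeta,P^\perp\zeta)$ solves (5.1). By Opial's lemma (see [1]), $(\zeta_k)$ converges weakly. The assertion follows from (5.3) and $v_k=P^\perp\zeta_k+b_k$.

(ii) The operator $A$ is $\kappa^{-1/2}$-strongly monotone and, by the Baillon-Haddad theorem (see [1]), $\kappa^{-1/2}$-cocoercive. Thus

$$2\eta_k\ge\kappa^{-1/2}\big(\|x_k-\bar x\|^2+\|g_k-\bar v\|^2\big).$$

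Since $\zeta_k-\bar\zeta=(x_k-\bar x)+(g_k-\bar v)-e_k$, inequality (5.4) yields $W_k\lesssim\sqrt\kappa\,(W_k-W_{k+1})$. Hence $W_k$ halves every $O(\sqrt\kappa)$ iterations. Finally, $W_0=\|(\bar x,\bar v)\|^2$, and the nonexpansiveness of $J_A$ gives $\|x_k-\bar x\|^2+\|v_k-\bar v\|^2\lesssim W_k$. ■

**Remark 5.1.** For $A_ix=x-\theta_i$ the dual solution is $\bar v=P\theta-\theta$. Any method that builds its dual variables $v$ from zero by transfers along existing links thus defines a conservative protocol with estimates $\theta+v$. By Theorem 4.1, for fixed $h$ and $\Delta\ge3$ and under (4.1), no such method can improve the order $T\log(1/\varepsilon)$ in (ii) when $\kappa=1$. We make no optimality claim about the joint dependence on $T$ and $\kappa$.
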